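\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\tilde w}
\newcommand{\col}{\operatorname{col}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Do Transformers Learn Syntactic Structure:\\ Provable Grammar Induction by Masked Language Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can represent a parser for any probabilistic context-free grammar (PCFG), and probing suggests that masked language modeling leads them to one. A proof that training has this effect must confront an older problem: no efficient algorithm was known to learn a generic PCFG from unparsed sentences. We address both problems. For a weight-tied linear-attention transformer with fixed positional routing, we prove that gradient descent on a regularized masked language modeling loss learns every well-conditioned PCFG in Chomsky normal form, with polynomially many samples and steps. The grammar may be recursive and ambiguous, and no trees are observed. The network is trained on sentences of two and three words, and it becomes accurate up to any prescribed length, with attention scores that encode the posterior over parse trees. Every grammar with no more categories than words is well-conditioned after a small random perturbation. For perturbed grammars whose phrasal categories never emit a word, a spectral method computes the network weights in polynomial time, provided there are three pre-terminals per phrasal category.
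\end{abstract}

\section{INTRODUCTION}

A masked language model sees only raw text, yet its internal states reflect both the topic and the syntax of a sentence. \citet{li2023} explained the first effect for a one-layer transformer and a topic model, by characterizing the optima of two assumed stages of training. They proposed syntax, modeled by probabilistic context-free grammars (PCFGs), as the next case to understand. \citet{zhao2023} then constructed transformers that run the inside-outside algorithm \citep{baker1979} for a given PCFG, and showed that this algorithm minimizes the masked language modeling loss. Their weights are set by hand from the true grammar. Whether training finds such weights remained open.

The difficulty is not specific to neural networks. A sentence of length $n$ has exponentially many possible trees, and the tree is hidden and changes from one sentence to the next. Existing efficient learners with guarantees need the trees to be given, the tree to be fixed, or the rules to have a special form (Section~\ref{sec:related}). A convergence theorem for generic PCFGs must therefore also supply a new algorithm for grammar induction.

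We prove such a theorem for a simplified version of the architecture of \citet{zhao2023}, in which all key-query matrices are trained simultaneously. To our knowledge, it is the first polynomial guarantee, for any algorithm, for learning generic recursive PCFGs from unparsed samples. It also identifies the weights that training reaches and the meaning of each attention score.

\section{OVERVIEW OF RESULTS}

Our network has one attention layer that is applied repeatedly, with key-query matrices $W$, followed by a readout head with key-query matrix $R$. The routing between positions is fixed and carries no information about the grammar.

\subsection{Gradient descent learns the grammar}

\begin{theorem*}[Global convergence, informal]
Let the data come from a PCFG with condition number $\kappa$. From any positive initialization of moderate size, gradient descent on the regularized masked language modeling loss learns the joint distribution of sentences and unlabeled parse trees, up to length $N$ and error $\eps$, with $\poly(\kappa,N,1/\eps)$ samples and steps.
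\end{theorem*}

Two facts drive the proof. The first is that, when viewed as a function of unnormalized sentence scores, the masked loss always decreases in the direction of the data distribution, although it is not convex. The second is that three-word sentences determine how phrases combine. Their distribution is a sum over two trees, and we separate the summands by inverting $I+\mathcal C$, where $\mathcal C$ is a twisted cyclic shift of the three positions. The formal statement is in Section~\ref{sec:main}.

\subsection{Parse trees are encoded in self-attention}

\begin{theorem*}[Learned mechanism, informal]
Training has two stages. First $R$ learns a table of word co-occurrences while $W$ barely moves. Then $W$ learns the binary rules, written in the basis of words. If no rule is too rare, a linear probe of the trained network returns the inside probabilities, and ablating an attention edge lowers the output by a fraction equal to the posterior probability of the corresponding split.
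\end{theorem*}

See Section~\ref{sec:mechanism} for the formal statements.

\subsection{Smoothed grammars can be learned in polynomial time}

Some assumption on the grammar is needed, since even probabilistic automata can encode noisy parity \citep{kearns1994}. We show that ours holds in the sense of smoothed analysis \citep{spielman2004}.

\begin{theorem*}[Smoothed grammars, informal]
Perturb the rule probabilities of an arbitrary PCFG by random amounts of size $\rho$. If the vocabulary size $d$ is at least the number of categories, then $\kappa=\poly(d,1/\rho)$ with high probability. Now suppose that the grammar has $m$ phrasal categories that emit no words even after the perturbation, and between $3m$ and $d$ pre-terminals. Then a spectral method learns it in polynomial time.
\end{theorem*}

See Section~\ref{sec:smoothed}. All proofs are in the appendices.

\section{PROBLEM SETUP}

We write $e_a$ for a standard basis vector, $O^+$ for the pseudoinverse of $O$, and $\sigma_{\min}$ for the least singular value of a square or tall matrix. Unmarked norms are Euclidean (Frobenius). Running times count arithmetic operations.

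\subsection{Probabilistic context-free grammars}

A PCFG in Chomsky normal form has a vocabulary $[d]$, categories $[k]$ and a separate start symbol. Its parameters are
\[
S_{BC}=\Pr[\mathrm{start}\to BC],\qquad (T_A)_{BC}=\Pr[A\to BC],\qquad O_{aA}=\Pr[A\to a],
\]
so that $S,T_A\in\R^{k\times k}$ and $O\in\R^{d\times k}$. For a sentence $w$ and an unlabeled binary tree $\tau$, let $p(\tau,w)$ be the probability that a derivation ends with shape $\tau$ and yield $w$. Put $p(w)=\sum_\tau p(\tau,w)$. Let $p_n$ be the restriction of $p$ to $[d]^n$, viewed as a tensor, and let $\pi_n$ be the sum of its entries. The corpus consists of independent sentences from the grammar, conditioned on termination.

\begin{definition}[Regular and dense grammars]\label{def:regular}
Let $\kappa\ge\max(d,2)$. A grammar with $k\le d$ is \emph{$\kappa$-regular} if
\begin{enumerate}
\item[(i)] $\sigma_{\min}(O)\ge1/\kappa$;
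\item[(ii)] $\sigma_{\min}(S)\ge1/\kappa$ and $\sigma_{\min}\big(S^{\otimes3}+(S^\top)^{\otimes3}\big)\ge1/\kappa$;
\item[(iii)] $p(w)\ge1/\kappa$ for all $w$ of length $2$ or $3$.
\end{enumerate}
It is \emph{$\kappa$-dense} if all entries of $S$, $T$ and $O$ are at least $1/\kappa$.
\end{definition}

Here ``regular'' refers to conditioning and is unrelated to regular languages. No rank, sparsity or unambiguity condition is placed on $T$, and all categories may share all words.

\subsection{Training objective}

The model assigns a score $s(w)$ to each sentence. For a masked sentence $\tw$, let $s(\tw)$ be the sum of $s$ over its completions. If position $j$ is masked, let $\tw^{j,a}$ be the result of filling it with $a$. The prediction of the model is
\[
q_j(a\mid\tw)=s(\tw^{j,a})/s(\tw).
\]
Each position belongs to the masked set $M$ independently with probability $p_m$, and is then replaced by \texttt{[MASK]}. Let $\hat p_n$ be the empirical distribution of the corpus sentences of length $n$. The masked cross-entropy loss is
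\[
L_n(s)=\E_{w\sim\hat p_n}\E_M\frac1{|M|}\sum_{j\in M}-\log q_j(w_j\mid\tw),
\]
where an empty $M$ contributes zero. This loss ignores the scale of $s$. We fix the scale by a penalty on the score $Z$ of the fully masked sentence, similar to the $z$-loss of \citet{chowdhery2023}:
\begin{equation}\label{eq:f}
f_n(s)=L_n(s)-L_n(\hat p_n)+(Z-1-\log Z),\qquad Z=\sum_{w\in[d]^n}s(w).
\end{equation}
The constant $L_n(\hat p_n)$ only serves to make the minimum zero. We regard $f_n$ as a function on positive tensors.

\subsection{Transformer network architecture}

A network of width $D\ge d$ has parameters $\theta=(R,W_1,\dots,W_D)$, all in $\R^{D\times D}$. Word $a$ is embedded as $e_a$, and \texttt{[MASK]} as $e_1+\dots+e_d$. The residual stream at position $i$ holds the embedding $x_{i,1}$ and one vector $x_{i,\ell}\in\R^D$ from each layer $\ell$.

On an input of length $n$, layers $\ell=2,\dots,n-1$ share their weights. In layer $\ell$, position $i\le n-\ell+1$ attends to the next $\ell-1$ positions. Head $c$ has key-query matrix $W_c$ and value $e_c$:
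\begin{equation}\label{eq:layer}
A^{\ell,c}_{ij}=x_{i,j-i}^\top W_c\,x_{j,i+\ell-j},\qquad x_{i,\ell}=\sum_{c=1}^D\sum_{j=i+1}^{i+\ell-1}A^{\ell,c}_{ij}\,e_c .
\end{equation}
Layer $n$ has a single head and produces the score:
\[
s(w)=\sum_{j=2}^nA^{n,1}_{1j},\qquad A^{n,1}_{1j}=x_{1,j-1}^\top R\,x_{j,n+1-j}.
\]
The score is linear in each embedding, so the \texttt{[MASK]} embedding does sum over completions. The numbers $s(\tw^{j,a})$ are the derivatives of $s(\tw)$ with respect to $x_{j,1}$. One reverse sweep through the layers therefore computes all predictions, as in the outside pass \citep{eisner2016}. Except in Theorem~\ref{thm:hidden}, we take $D=d$, so the number of categories need not be known.

Expanding the sums over $j$ gives $s(w)=\sum_\tau s(\tau,w)$, with one term for each binary tree. This lets us ask whether the network has learned the trees as well as the sentences.

\begin{definition}[Accuracy]
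A network is \emph{$(\eps,N)$-accurate} if there are $c_2,\dots,c_N>0$ with
\[
\sum_{n=2}^N\ \sum_{w\in[d]^n}\sum_\tau\big|c_n\,s(\tau,w)-p(\tau,w)\big|\le\eps .
\]
It is \emph{uniformly} $(\eps,N)$-accurate if each summand is at most $\eps\,p(\tau,w)$.
\end{definition}

\section{GRADIENT DESCENT LEARNS THE GRAMMAR}\label{sec:main}

Let $s_n$ be the tensor of scores of length $n$. We train on lengths two and three, with weight decay on $W$, and damp the step when the gradient is large:
\begin{equation}\label{eq:gd}
F(\theta)=f_2(s_2)+\lambda\Big(f_3(s_3)+\frac\gamma2\|W\|^2\Big),\qquad
\theta^{(t+1)}=\theta^{(t)}-\frac{\eta\,\nabla F(\theta^{(t)})}{1+\|\nabla F(\theta^{(t)})\|^2}.
\end{equation}
Given $\hat p_2$ and $\hat p_3$, each step takes $\poly(d)$ time.

\begin{theorem}[Global convergence and length generalization]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose the grammar is $\kappa$-regular, $p_m\in[1/\kappa,1-1/\kappa]$, $N\ge3$ and $\eps,\delta\in(0,1/2)$. Set
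\[
\gamma=\Big(\frac{\eps}{\kappa N}\Big)^{C_0},\qquad\lambda=\gamma^7,\qquad\eta=\gamma^{26},
\]
and let the corpus have at least $\gamma^{-7}\log(1/\delta)$ sentences. With probability at least $1-\delta$, the following hold for every $\theta^{(0)}$ with entries in $[1/\kappa,\kappa]$.
\begin{enumerate}
\item All iterates of \eqref{eq:gd} have $s_2,s_3>0$, so the iteration is well defined.
\item For every $t\ge\gamma^{-39}$, the network $\theta^{(t)}$ is $(\eps,N)$-accurate, with $c_n=\pi_2(\pi_3/\pi_2)^{n-2}$.
\item If the grammar is also $\kappa$-dense, these networks are uniformly $(\eps,N)$-accurate.
\end{enumerate}
\end{theorem}

\begin{remark}
If the grammar terminates almost surely and has mean sentence length $\bar n$, then $N\ge\bar n/\eps$ covers all but an $\eps$ fraction of the distribution. The constants $c_n$ can be estimated from the frequencies of lengths two and three. So the whole law of $(\tau,w)$ is learned in $\ell_1$ distance.
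\end{remark}

\begin{remark}
Condition (iii) can be enforced by adding noise. Replace each corpus word by a uniform word with probability $\nu$. The result is a PCFG with the same $S$ and $T$, in which $\sigma_{\min}(O)$ has shrunk by at most a factor $1-\nu$ and $p(w)\ge\pi_n(\nu/d)^n$. Its law up to length $N$ has moved by at most $2N\nu$ in $\ell_1$. Sparse grammars are therefore covered whenever (i) and (ii) hold and $\pi_2,\pi_3\ge1/\kappa$.
\end{remark}

The proof is in Appendix~\ref{app:main}. It rests on the description of the trajectory given next.

\section{PARSE TREES ARE ENCODED IN SELF-ATTENTION}\label{sec:mechanism}

\subsection{The two stages of training}

Define
\begin{equation}\label{eq:star}
R^*=\frac{OSO^\top}{\pi_2},\qquad W_c^*=\frac{\pi_2}{\pi_3}\sum_{A=1}^k(O^+)_{Ac}\,OT_AO^\top .
\end{equation}
Thus $R^*$ is the co-occurrence table of two-word sentences. The matrix $OT_AO^\top$ lists the probabilities with which $A$ generates each pair of words, and each head $W_c^*$ is a linear combination of these matrices.

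\begin{theorem}[Two-stage dynamics]\label{thm:dynamics}
In the setting and on the event of Theorem~\ref{thm:main}, the iteration is well defined, and there is a time $t_1\le\gamma^{-33}$ such that
\begin{enumerate}
\item $\|W^{(t)}-W^{(0)}\|\le\gamma^{1/2}$ for $t\le t_1$;
\item $\|R^{(t)}-R^*\|\le\gamma^2$ for $t\ge t_1$;
\item $\|W^{(t)}-W^*\|\le\gamma^{1/5}$ for $t\ge\gamma^{-39}$.
\end{enumerate}
\end{theorem}

\begin{remark}
No parameter is frozen. The stages separate because $\lambda$ is small, which acts as a curriculum that favors short sentences \citep{elman1993}. When $d>k$, many values of $W$ fit the training distribution, and weight decay selects $W^*$.
\end{remark}

The proof is in Appendix~\ref{app:dynamics}.

\subsection{What the trained attention computes}

\begin{theorem}[Learned mechanism]\label{thm:mechanism}
In the setting and on the event of Theorem~\ref{thm:main}, suppose the grammar is $\kappa$-dense and $t\ge\gamma^{-39}$. For every sentence $w$ of length $n\le N$, the following hold up to factors $1\pm4\eps$.
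\begin{enumerate}
\item \textbf{Probing.} Entry $A$ of $(\pi_3/\pi_2)^{\ell-1}O^\top x_{i,\ell}$ equals the probability that $A$ generates $w_i\cdots w_{i+\ell-1}$.
\item \textbf{Prediction.} For every masking of $w$, $q_j(a\mid\tw)$ equals the true conditional probability of $a$.
\item \textbf{Ablation.} Fix $\ell,i,j$ and set $A^{\ell,c}_{ij}$ to zero in all heads. The fraction of $s(w)$ that is lost equals the posterior probability that $w_i\cdots w_{i+\ell-1}$ is a constituent whose right child starts at $j$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{SMOOTHED GRAMMARS CAN BE LEARNED IN POLYNOMIAL TIME}\label{sec:smoothed}

For $\rho\in(0,1]$, the \emph{$\rho$-smoothing} of a grammar adds an independent uniform variable on $[0,\rho]$ to the probability of every permitted rule, and then renormalizes the rules of each symbol.

\subsection{Chomsky normal form}

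Here all entries of $S$, $T$ and $O$ are permitted.

\begin{theorem}[Smoothed condition number]\label{thm:smoothed}
For every grammar with $k\le d$ and every $\delta\in(0,1/2)$, with probability at least $1-\delta$ the $\rho$-smoothing is $\kappa$-regular and $\kappa$-dense, where $\kappa=\poly(d,1/\rho,1/\delta)$. Hence, for any fixed $p_m\in(0,1)$, gradient descent finds a uniformly $(\eps,N)$-accurate network with probability $1-2\delta$, using $\poly(d,N,1/\rho,1/\eps,1/\delta)$ samples and time.
\end{theorem}

The main task is to control $S^{\otimes3}+(S^\top)^{\otimes3}$, a matrix of order $k^3$ that depends on only $k^2$ random variables. Appendix~\ref{app:smoothed} does this by applying Koebe's quarter theorem to the eigenvalues of a matrix pencil.

\subsection{Phrasal categories that never emit a word}

In parsing practice, and in \citet{zhao2023}, the categories are divided into $k$ \emph{pre-terminals}, which only emit words, and $m\ge1$ \emph{phrasal categories}, which only branch. We call this \emph{pre-terminal form}. Smoothing now respects the division. The emission matrix has $m$ zero columns, so condition (i) fails and a different algorithm is needed.

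\begin{theorem}[Hidden phrasal categories]\label{thm:hidden}
Consider the $\rho$-smoothing of any grammar in pre-terminal form with $3m\le k\le d$, and let $\eps,\delta\in(0,1/2)$. There is an algorithm that, given $m$, uses $\poly(d,N,1/\rho,1/\eps,1/\delta)$ unparsed sentences and time, and with probability at least $1-\delta$ outputs a uniformly $(\eps,N)$-accurate network of width $d+m$.
\end{theorem}

The algorithm is a method of moments on sentences of at most five words. It is given in Appendix~\ref{app:hidden}.

\section{RELATED WORKS}\label{sec:related}

On the representational side, \citet{zhao2023} encode the rules of each category in the key-query matrix of one head. Our layer \eqref{eq:layer} borrows this idea. It uses linear rather than ReLU scores, gives each split its own attention edge, and indexes heads by words. Experiments by \citet{zhao2023}, \citet{allenzhu2023} and \citet{parley2026} find inside-outside computations in trained transformers, without a convergence proof.

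On the optimization side, \citet{li2023} assume a two-stage process, and also use weight decay to select one structured optimum. Later work analyzes the training of attention on word co-occurrence \citep{yang2024} and on a fixed latent causal graph \citep{nichani2024}. For hierarchical data, \citet{ren2026} prove learnability of the random hierarchy model of \citet{cagnetta2024}, in which all sentences have the same tree. \citet{parleyetal2026} study random layered grammars with varying trees. Neither family is recursive.

In grammar induction, the closest work is that of \citet{hsu2012}. They ``unmix'' the two trees of a three-word sentence by permuting positions, for the measure-zero class of grammars in which the two children of a node are conditionally independent and identically distributed. Our operator $I+\mathcal C$ can be seen as a version of their mixing matrix that works for arbitrary binary rules. They also find numerically that general PCFG parameters are not identifiable. This is consistent with our results, which recover $p(\tau,w)$ and not the category labels. The spectral method of \citet{cohen2012} needs the trees, and \citet{bailly2013} reduce learning from strings to a matrix completion problem. \citet{clark2020} give a consistent estimator for grammars with anchor words and restricted ambiguity. They recover labeled trees, which we do not.

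Regarding techniques, masked prediction is a form of pseudo-likelihood \citep{besag1975}. \citet{liu2022} study what it identifies, and \citet{li2024} relate its statistical efficiency to the mixing of Gibbs samplers. A Dirichlet form of such a sampler also appears in our Lemma~\ref{lem:loss}. \citet{bhaskara2014} use smoothed analysis for latent variable models with a fixed structure.

\section{DISCUSSION}

\subsection{What is built in and what is learned}

The architecture supplies the chart of a parser: it visits every split of every span. Training has to discover the space of categories, the rules, and which trees are likely. We do not prove that a softmax transformer with trainable positional encodings would discover the chart itself. The proof also relies on the weighting of lengths in \eqref{eq:gd}, and its exponents are far from practical.

Condition (i) is a real restriction. It requires every category to be realized occasionally by a single word, as a noun phrase is by a pronoun. Theorem~\ref{thm:hidden} removes this requirement, but not by gradient descent. Whether gradient descent succeeds in pre-terminal form is open, as is efficient learning when $m>k/3$.

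\subsection{Topics and syntax together}

A corpus in which each document has one topic is generated by the rules $\mathrm{start}\to AA$, $A\to AA$ and $A\to a$. Here $S$ is diagonal, so condition (ii) only asks that no topic be rare, and the topics may overlap. Categories can also be pairs of a topic and a syntactic label. Theorem~\ref{thm:main} covers such mixed models whenever they satisfy Definition~\ref{def:regular}.

\section{CONCLUSION}

Masked language modeling on raw text provably teaches a simplified transformer to parse a generic recursive grammar, with polynomial resources. The readout learns co-occurrences, the shared heads then learn the rules, and weight tying carries these rules to long sentences. The next step is to show that the routing between positions can be learned as well.

\newpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{HELPING LEMMAS}\label{app:lemmas}

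In Appendices~\ref{app:lemmas}--\ref{app:main}, $P$ stands for $\kappa^c$ with an absolute constant $c$ that may change between occurrences. It never depends on $\gamma$ or on the iteration number. Only finitely many such constants occur, and we choose $C_0$ so that $P\gamma^{1/100}\le\eps/N$ for all of them.

There are at most $2d^3$ sentences of length two or three, and each is sampled with probability at least $1/\kappa$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all their frequencies are within $P\gamma^{7/2}$ of their means. In that case
\begin{equation}\label{eq:event}
\|\hat p_n-p_n/\pi_n\|_1\le\gamma^3\quad\text{and}\quad\hat p_n\ge1/(2\kappa)\qquad(n=2,3).
\end{equation}
This is the event in Theorem~\ref{thm:main}, and we assume it through Appendix~\ref{app:main}.

\subsection{The masked loss decreases toward the data distribution}

\begin{lemma}\label{lem:loss}
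Let $n\in\{2,3\}$, $f=f_n$ and $\hat p=\hat p_n$. For a positive tensor $s$, put $E=\max_w|\hat p(w)/s(w)-1|$. Then:
\begin{enumerate}
\item[(a)] $\min s\ge\frac1{2\kappa(1+E)}$, $\ \|\nabla f(s)\|_\infty\le3E$, and $\|\nabla^2f(s)\|\le P/(\min s)^2$.
\item[(b)] $\displaystyle\ip{\nabla f(s)}{s-\hat p}\ge\frac{E^2}{72\kappa^4(1+E)}$.
\item[(c)] $f\ge0$, $\ Z\le2f+2$, and $\|\nabla f(s)\|\ge E/(P(1+f))$.
\item[(d)] If $E\le1/2$, then $f\le18E^2$. If $f\le1/P$, then $E\le P\sqrt f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\hat p$ to masked sentences by summing over completions, and put $r=\hat p/s$. Each $r(\tw)$ is an $s$-weighted average of values $r(w)$, so $|r(\tw)-1|\le E$. The fully masked sentence has $r=1/Z$. Let $\omega_M=\Pr[M]/|M|$. Then $\sum_{M}\sum_{j\in M}\omega_M\le1$, and $\omega_M\ge\kappa^{-3}$ when $|M|=1$. With $\tw$ ranging over the sentences masked exactly on $M$,
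\begin{equation}\label{eq:expand}
L_n(s)=\sum_{M}\sum_{j\in M}\omega_M\sum_{\tw}\Big[\hat p(\tw)\log s(\tw)-\sum_a\hat p(\tw^{j,a})\log s(\tw^{j,a})\Big].
\end{equation}

(a) The first bound follows from $s=\hat p/r$. By \eqref{eq:expand},
\[
\frac{\partial f}{\partial s(w)}=\sum_M\sum_{j\in M}\omega_M\big(r(\tw)-r(\tw^{j,w_j})\big)+1-\frac1Z,
\]
which is at most $3E$ in absolute value. Every logarithm in $f$ is applied to a sum of entries of $s$, which gives the Hessian bound.

(b) Since $L_n$ is scale invariant, $\ip{\nabla L_n}{s}=0$. Differentiating \eqref{eq:expand} along $\hat p$ gives
\begin{align*}
-\ip{\nabla L_n}{\hat p}
&=\sum_M\sum_{j\in M}\omega_M\sum_{\tw}\Big[\sum_a\frac{\hat p(\tw^{j,a})^2}{s(\tw^{j,a})}-\frac{\hat p(\tw)^2}{s(\tw)}\Big]\\
&=\sum_M\sum_{j\in M}\omega_M\sum_{\tw,a}s(\tw^{j,a})\big(r(\tw^{j,a})-r(\tw)\big)^2 .
\end{align*}
Let $o=\max_wr(w)-\min_wr(w)$. Some two sentences that differ in one position have $r$-values at least $o/3$ apart. Keep only their two terms, with $M$ equal to that position. By (a), the sum is at least $o^2/(36\kappa^4(1+E))$. The penalty in \eqref{eq:f} contributes
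\[
(1-1/Z)(Z-1)=Z(1-1/Z)^2\ge(1-1/Z)^2/(1+E).
\]
Since $E\le o+|1-1/Z|$, the claim follows.

(c) The difference $L_n(s)-L_n(\hat p)$ is a nonnegative combination of KL divergences between conditionals of $\hat p$ and of $s$. Also $Z-1-\log Z\ge\max(0,Z/2-1)$. This gives the first two claims. For the third, combine (b) with Cauchy--Schwarz and
\[
\|s-\hat p\|_1\le\min(ZE,Z+1)\le2(Z+1)E/(1+E).
\]

(d) Suppose $E\le1/2$. Each ratio of conditionals $r(\tw^{j,a})/r(\tw)$ is within $4E$ of $1$. Bounding KL by $\chi^2$ gives $L_n(s)-L_n(\hat p)\le16E^2$. The penalty is at most $Z(1-1/Z)^2\le2E^2$.

Conversely, suppose $f\le1/P$. Apply Pinsker's inequality to the terms with $|M|=1$. Every single-site conditional of $s$ is then within $P\sqrt f$ of that of $\hat p$, and the latter is at least $1/(2\kappa)$. Hence $r(w)/r(w')=1\pm P\sqrt f$ when $w,w'$ differ in one position, and so for all pairs. Finally, $1/Z$ is an average of $r$, and the penalty forces $Z=1\pm P\sqrt f$.
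\end{proof}

\subsection{Separating the two trees of a three-word sentence}

The scores of short sentences are $s_2=R$ and $s_3=\Phi_RW$, where
\[
(\Phi_RW)(a,b,c)=\sum_{x=1}^d\big[W_x(a,b)R(x,c)+R(a,x)W_x(b,c)\big].
\]

\begin{lemma}\label{lem:unmix}
We have $R^*=p_2/\pi_2$, $\Phi_{R^*}W^*=p_3/\pi_3$ and $\|W^*\|\le P$. Moreover, every $W$ satisfies
\[
|\ip{W^*}{W}|\le P\,\|\Phi_{R^*}W\|.
\]
\end{lemma}

\begin{proof}
Clearly $p_2=OSO^\top$. Conditions (i) and (iii) give $\|W^*\|\le P$. Put $\overline W_A=\sum_cO_{cA}W_c$. Then
\begin{equation}\label{eq:two}
\Theta:=\pi_2\Phi_{R^*}W=\sum_A\overline W_A\otimes OS^\top e_A+\sum_AOSe_A\otimes\overline W_A .
\end{equation}
For $W=W^*$ we have $\overline W_A=(\pi_2/\pi_3)OT_AO^\top$. The two sums are then $\pi_2/\pi_3$ times the probabilities of the two trees, so $\Phi_{R^*}W^*=p_3/\pi_3$.

Since $O^+=(O^\top O)^{-1}O^\top$, formula \eqref{eq:star} shows that $\ip{W^*}{W}$ is a linear function of $\overline W$ with norm at most $P$. So it suffices to prove $\|\overline W\|\le P\|\Theta\|$.

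Let $Q=I-OO^+$. Applying $Q$ to the first mode of \eqref{eq:two} kills the second sum. As $\sigma_{\min}(OS^\top)\ge\kappa^{-2}$, we get $\|Q\overline W_A\|\le P\|\Theta\|$. Applying $Q$ to the third mode gives $\|\overline W_AQ\|\le P\|\Theta\|$ in the same way. It remains to bound $Y_A=O^+\overline W_A(O^+)^\top$.

Put $X=\sum_ASe_A\otimes Y_A$, and define a linear map by
\[
\mathcal C(x\otimes y\otimes z)=y\otimes z\otimes S^\top S^{-1}x .
\]
Applying $O^+$ to all three modes of \eqref{eq:two} yields exactly $(I+\mathcal C)X$. Since $\mathcal C^3=(S^\top S^{-1})^{\otimes3}$,
\[
(I-\mathcal C+\mathcal C^2)(I+\mathcal C)=I+\mathcal C^3=\big(S^{\otimes3}+(S^\top)^{\otimes3}\big)(S^{-1})^{\otimes3}.
\]
By condition (ii), $\|(I+\mathcal C)^{-1}\|\le P$. Hence $\|Y\|\le P\|X\|\le P\|\Theta\|$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:dynamics}: TWO-STAGE DYNAMICS}\label{app:dynamics}

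Let $E_2,E_3$ be the quantity $E$ of Lemma~\ref{lem:loss} for $s_2,s_3$. Write
\[
h=1+E_2+E_3,\qquad g=\|\nabla F\|,\qquad\Delta=W-W^*.
\]
The loss is singular where a score vanishes, and $h$ measures how close we are to such a point. The next lemma shows that a step is safe if the gradient is large whenever $h$ is.

\begin{lemma}[One step]\label{lem:step}
Suppose $s_2,s_3>0$, $\|\theta\|\le\gamma^{-2}$ and $h\le\gamma^{-10}(1+g)$. Then the next iterate has $s_2,s_3>0$, and $F$ decreases by at least $\frac\eta2\cdot\frac{g^2}{1+g^2}$.
\end{lemma}

\begin{proof}
On the ball of radius $\gamma^3/h$ about $\theta$, each entry of $s_2$ and $s_3$ changes by at most $P\gamma/h$. By Lemma~\ref{lem:loss}(a), it stays above $1/(4\kappa h)$. The same lemma and the chain rule give $\|\nabla^2F\|\le P\gamma^{-4}h^2\le\gamma^{-5}h^2$ on this ball. The step has length at most $2\eta/(1+g)\le2\gamma^{16}/h$, so it stays in the ball. The step size satisfies $\eta/(1+g^2)\le2\gamma^6/h^2\le\gamma^5/h^2$. Taylor's theorem now gives the decrease.
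\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}]
At initialization all scores of lengths two and three lie in $[1/P,P]$, so $F(\theta^{(0)})\le P$.

\medskip\noindent\textbf{Step 1: the readout converges while $W$ barely moves.}
Let $t_1$ be the first time at which $E_2\le\gamma^3$. We show by induction that, up to time $t_1$, the scores are positive, $F$ is nonincreasing, and the entries of $W$ lie in $[1/(2\kappa),2\kappa]$.

Assume this at a time before $t_1$. Lemma~\ref{lem:loss}(c) gives $\|R\|\le P$ and $\|\nabla f_2\|\ge E_2/P$. Every entry of $s_3$ is at least $(\min R)/(2\kappa)$, so $E_3\le P(1+E_2)$. By Lemma~\ref{lem:loss}(a), the gradient of $F-f_2$ has norm at most $P\lambda(1+E_2)$. Since $E_2>\gamma^3$ and $\lambda=\gamma^7$, we conclude that
\[
g\ge E_2/P,\qquad h\le P(1+g).
\]
So Lemma~\ref{lem:step} applies, and $F$ drops by at least $\eta\gamma^6/P$. There can be at most $P/(\eta\gamma^6)=P\gamma^{-32}$ such steps. Each moves $W$ by at most $P\eta\lambda(1+E_2)/(1+g^2)\le P\eta\lambda$. The total movement is thus at most $P\lambda\gamma^{-6}=P\gamma$.

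This closes the induction and proves point 1, with $t_1\le P\gamma^{-32}$. At time $t_1$ we have $f_3\le P$, so Lemma~\ref{lem:loss}(d) gives $F(\theta^{(t_1)})\le18\gamma^6+P\lambda\le P\gamma^6$.

\medskip\noindent\textbf{Step 2: descent continues after $t_1$.}
Consider any $\theta$ with positive scores and $F(\theta)\le F(\theta^{(t_1)})$. Lemma~\ref{lem:loss}(d) gives $E_2\le P\gamma^3$. Together with \eqref{eq:event} and Lemma~\ref{lem:unmix}, this yields
\begin{equation}\label{eq:Rclose}
\|R-R^*\|\le P\gamma^3,\qquad\|\hat p_3-\Phi_RW^*\|_1\le\gamma^2 .
\end{equation}
Also $\|W\|^2\le2F/(\lambda\gamma)\le P\gamma^{-2}$, so $\|\theta\|,\|\Delta\|\le\gamma^{-2}$.

As $s_3$ is linear in $W$,
\[
\lambda^{-1}\ip{\nabla_WF}{\Delta}=\ip{\nabla f_3}{s_3-\hat p_3}+\ip{\nabla f_3}{\hat p_3-\Phi_RW^*}+\gamma\|\Delta\|^2+\gamma\ip{W^*}{\Delta}.
\]
Put $\bar E=E_3^2/(1+E_3)$, and note that $E_3\le1+\bar E$. The first term is at least $\bar E/P$ by Lemma~\ref{lem:loss}(b). The second is at least $-3\gamma^2(1+\bar E)$ by Lemma~\ref{lem:loss}(a) and \eqref{eq:Rclose}. Therefore
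\begin{equation}\label{eq:key}
\bar E/P+\gamma\|\Delta\|^2\le3\gamma^2+\lambda^{-1}g\|\Delta\|+\gamma|\ip{W^*}{\Delta}| .
\end{equation}
Using $|\ip{W^*}{\Delta}|\le\|\Delta\|^2+\|W^*\|^2$, we obtain $E_3\le P(1+\gamma^{-9}g)$. So Lemma~\ref{lem:step} applies at every such $\theta$, and by induction at every $t\ge t_1$. The iteration is thus well defined, $F$ never increases, and \eqref{eq:Rclose} proves point 2.

We record one more fact for $t\ge t_1$:
\begin{equation}\label{eq:align}
\|W\|\le P\ \text{ and }\ E_3\le P\gamma^{1/2}\quad\Longrightarrow\quad|\ip{W^*}{\Delta}|\le P\gamma^{1/2}.
\end{equation}
Indeed, $\Phi_{R^*}\Delta=\Phi_{R^*-R}W+(s_3-\hat p_3)+(\hat p_3-p_3/\pi_3)$ then has norm at most $P\gamma^{1/2}$, and Lemma~\ref{lem:unmix} applies to $\Delta$.

\medskip\noindent\textbf{Step 3: a small gradient implies a nearly optimal loss.}
Let $t_2\ge t_1$ be the first time with $g\le\gamma^9$. Each step between $t_1$ and $t_2$ lowers $F$ by at least $\eta\gamma^{18}/4=\gamma^{44}/4$. Hence $t_2\le t_1+P\gamma^{-38}\le\gamma^{-39}$.

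At time $t_2$, the right side of \eqref{eq:key} is at most $3\gamma^2+P\gamma\|\Delta\|$. This gives first $\|\Delta\|\le P$ and then $E_3\le P\gamma^{1/2}$. Substituting \eqref{eq:align} back into \eqref{eq:key} improves these bounds to
\[
E_3^2\le P\gamma^{3/2},\qquad\|\Delta\|^2\le P\gamma^{1/2}.
\]
It follows that $f_3\le P\gamma^{3/2}$ and $\|W\|^2\le\|W^*\|^2+P\gamma^{1/2}$. Moreover $\|\nabla f_2\|\le g+P\lambda\le P\lambda$, so $f_2\le P\lambda^2$ by Lemma~\ref{lem:loss}(c) and (d). Altogether,
\begin{equation}\label{eq:final}
F/\lambda\le\tfrac\gamma2\|W^*\|^2+P\gamma^{3/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: all later iterates are close to $W^*$.}
By monotonicity, \eqref{eq:final} holds for every $t\ge t_2$. It implies $\|W\|^2\le\|W^*\|^2+P\gamma^{1/2}$ and $f_3\le P\gamma$, and hence $E_3\le P\gamma^{1/2}$. By \eqref{eq:align},
\[
\|\Delta\|^2=\|W\|^2-\|W^*\|^2-2\ip{W^*}{\Delta}\le P\gamma^{1/2}.
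\]
This proves point 3.
\end{proof}

\section{PROOFS OF THEOREMS~\ref{thm:main} AND~\ref{thm:mechanism}: LONG SENTENCES}\label{app:main}

A direct norm estimate would let errors grow exponentially with depth. We avoid this by writing the trained network as the true grammar together with extra rules of small signed weight.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Point 1 is part of Theorem~\ref{thm:dynamics}. Fix $t\ge\gamma^{-39}$. Multiply $R$ by $\pi_2$ and $W$ by $\pi_3/\pi_2$. This multiplies $s(\tau,w)$ by $c_n$, and we work with the rescaled network from now on.

\medskip\noindent\textbf{Step 1: the network is a signed grammar.}
Put $\nu=\gamma^{1/18}$ and $J=(O^+)^\top$, and write $T(\alpha,\alpha')$ for the vector $(\alpha^\top T_A\alpha')_A$. Along a fixed tree, the network combines the vectors $x,x'$ of two children into
\[
J\,T(O^\top x,O^\top x')+\Delta_1(x,x').
\]
At the root it outputs $x^\top OSO^\top x'+\Delta_0(x,x')$. By Theorem~\ref{thm:dynamics}, the bilinear maps $\Delta_0,\Delta_1$ have norm at most $P\gamma^{1/5}\le\nu^3$.

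At each node put $\alpha=O^\top x$ and $\beta=\nu x$. A leaf with word $a$ has $\alpha=O^\top e_a$ and $\beta=\nu e_a$. Since $O^\top J=I$,
\begin{equation}\label{eq:signed}
\begin{aligned}
\alpha_{\rm parent}&=T(\alpha,\alpha')+\nu^{-2}O^\top\Delta_1(\beta,\beta'),\\
\beta_{\rm parent}&=\nu J\,T(\alpha,\alpha')+\nu^{-1}\Delta_1(\beta,\beta'),\\
s(\tau,w)&=\alpha^\top S\alpha'+\nu^{-2}\Delta_0(\beta,\beta')\quad\text{at the root.}
\end{aligned}
\end{equation}
These are the inside recursions of a weighted grammar with $k+d$ categories. The rules that involve only original symbols have their true probabilities. Every other rule has weight at most $\xi:=P\nu$ in absolute value.

\medskip\noindent\textbf{Step 2: accuracy.}
Regard a leftmost derivation as a walk whose state is the list of rules used so far, with finished derivations absorbing. In the true grammar, give the new rules weight zero. Its transition operator $\mathcal A$ has $\ell_1\to\ell_1$ norm at most $1$. The operator $\mathcal A'$ of the signed grammar satisfies $\|\mathcal A'-\mathcal A\|_{1\to1}\le((k+d)^2+d)\xi$.

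A sentence of length at most $N$ is derived in fewer than $2N$ steps. So the total absolute error in the weights of all such derivations is at most
\[
\|\mathcal A'^{\,2N}-\mathcal A^{2N}\|_{1\to1}\le(1+P\xi)^{2N}-1\le\eps .
\]
Summing over category labels cannot increase this error. This proves point 2.

\medskip\noindent\textbf{Step 3: uniform accuracy.}
Suppose the grammar is $\kappa$-dense. We claim that $\alpha>0$ and $\|\beta\|_1\le\|\alpha\|_1$ at every node below the root. This holds at the leaves because $\nu\le1/\kappa$. Suppose it holds at two siblings. Every entry of $T(\alpha,\alpha')$ is at least $\|\alpha\|_1\|\alpha'\|_1/\kappa$, so \eqref{eq:signed} gives, entrywise,
\begin{equation}\label{eq:mult}
\alpha_{\rm parent}=(1\pm\kappa\xi)\,T(\alpha,\alpha').
\end{equation}
It also gives $\|\beta_{\rm parent}\|_1\le2d\xi\|\alpha\|_1\|\alpha'\|_1\le\|\alpha_{\rm parent}\|_1$, which proves the claim. The estimate \eqref{eq:mult} holds at the root too, with $S$ in place of $T$. A tree has $n-1$ internal nodes, so $s(\tau,w)=(1\pm\kappa\xi)^{n-1}p(\tau,w)$. This proves point 3.
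\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism}]
The rescaling above multiplies $x_{i,\ell}$ by $(\pi_3/\pi_2)^{\ell-1}$. Iterating \eqref{eq:mult} and summing over the trees on a span proves point 1.

Each prediction $q_j(a\mid\tw)$ is a ratio of two sums of terms $s(\tau,w')$ with $|w'|=n$. The ablation removes exactly the terms of $s(w)$ whose trees contain the given span and split, so the fraction lost is also such a ratio. By uniform accuracy, each ratio differs from the corresponding ratio for $p$ by a factor between $\frac{1-\eps}{1+\eps}$ and $\frac{1+\eps}{1-\eps}$. This proves points 2 and 3.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:smoothed}: SMOOTHED CONDITION NUMBER}\label{app:smoothed}

In the last two appendices, $P$ stands for a fixed power of $d/(\rho\delta)$, again varying between occurrences. An event is \emph{likely} if its failure probability can be made at most $\delta/P$ by enlarging the powers in its statement. We intersect only polynomially many likely events.

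\begin{lemma}[Zero-free discs]\label{lem:disc}
Let $x$ be uniform on an axis-parallel cube of side $\rho$ in $\R^n$.
\begin{enumerate}
\item[(a)] Let $\phi\ne0$ be a polynomial and $\xi\in\R^n\setminus\{0\}$. The probability that $\phi(x+t\xi)=0$ for some complex $|t|\le r$ is at most $2r\|\xi\|_1\deg\phi/\rho$.
\item[(b)] Let $A(x)$ be an affine function of $x$ whose values are square or tall matrices with at most $d$ rows. Suppose that for each entry there is a fixed direction $\xi$, with $\|\xi\|_1\le P$, that raises this entry by $1$ and changes no other. Then it is likely that $\sigma_{\min}(A(x))\ge1/P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On almost every line parallel to $\xi$, the polynomial $\phi$ is nonzero and has at most $\deg\phi$ complex roots. The bad points on such a line have total length at most $2r\|\xi\|\deg\phi$. The projection of the cube along $\xi$ has volume $\rho^{n-1}\|\xi\|_1/\|\xi\|$. Now apply Fubini's theorem.

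(b) By deleting rows we may assume that $A$ is square. The map $A$ is onto, so $\det A(x)$ is a nonzero polynomial. We have $\det(A+te_ae_b^\top)=(1+t(A^{-1})_{ba})\det A$. So (a), with $r=1/P$, bounds every entry of $A^{-1}$ by $1/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Before normalization, the rule weights are uniform on a cube of side $\rho$ and lie in $[0,2]$. Normalization divides $S$, and each column of $O$, by a number in $[1,P]$. So we may work with the unnormalized weights. It is likely that all of them are at least $1/P$, which gives density and condition (iii). Lemma~\ref{lem:disc}(b) bounds $\sigma_{\min}(O)$ and $\sigma_{\min}(S)$. It remains to treat $G=S^{\otimes3}+(S^\top)^{\otimes3}$. We may assume $k\ge2$.

\medskip\noindent\textbf{Step 1: reduction to a pencil.}
Write $S=H+K$, with $H$ symmetric and $K$ antisymmetric. Consider
\[
\phi(S)=\det G\cdot\det H\cdot\operatorname{disc}_\mu\det(K-\mu H).
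\]
The first two factors are nonzero at $S=I$. The third is nonzero when $H=I$ and $K$ has distinct eigenvalues. So $\phi$ is a nonzero polynomial of degree at most $P$.

Apply Lemma~\ref{lem:disc}(a) in the direction $I$ and in the directions $zz^\top$, where $z$ ranges over the vectors $e_a$ and $e_a+e_b$ with $a<b$. It is likely that $\phi$ has no zero on any of these discs $|t|\le r$, where $r=1/P$. These directions change $H$ and leave $K$ fixed. The direction $I$ shows that $\sigma_{\min}(H)\ge r$.

The matrix $\Lambda=H^{-1}K$ has simple eigenvalues $\mu_i$, with spectral projectors $\Pi_i$. Since $G=H^{\otimes3}[(I+\Lambda)^{\otimes3}+(I-\Lambda)^{\otimes3}]$,
\begin{equation}\label{eq:Ginv}
G^{-1}=\sum_{i,j,l}\frac{\Pi_i\otimes\Pi_j\otimes\Pi_l}{2\psi_{ijl}}\,(H^{-1})^{\otimes3},\qquad\psi_{ijl}=1+\mu_i\mu_j+\mu_i\mu_l+\mu_j\mu_l .
\end{equation}

\medskip\noindent\textbf{Step 2: the projectors are bounded.}
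Replace $H$ by $H+tzz^\top$. On the disc $|t|<r$ the eigenvalues remain simple, so they are holomorphic in $t$. Let $\mu(t)$ be one of them, with $\mu(0)\ne0$. Zero is an eigenvalue either for all $t$ or for none, according to whether $K$ is singular. By simplicity, $\mu(t)$ therefore never vanishes.

For fixed $\mu_0$, the determinant $\det(K-\mu_0H-\mu_0tzz^\top)$ is affine in $t$. If $\mu(t)$ takes the value $\mu_0$ twice, then $\mu_0$ is an eigenvalue for all $t$, and by simplicity $\mu(t)$ is constant. Otherwise $\mu(t)$ is injective. Koebe's quarter theorem states that the image of an injective holomorphic function $\mu$ on $|t|<r$ contains the open disc of radius $r|\mu'(0)|/4$ about $\mu(0)$. In both cases we get
\[
|\mu'(0)|\le4|\mu(0)|/r .
\]
Choose complex vectors with $Kv=\mu(0)Hv$, $u^\top K=\mu(0)u^\top H$ and $u^\top Hv=1$. Differentiating the eigenvalue equation gives $\mu'(0)=-\mu(0)(u^\top z)(v^\top z)$. Thus $|(u^\top z)(v^\top z)|\le4/r$ for all our vectors $z$, and so every entry of $uv^\top+vu^\top$ is at most $12/r$ in modulus. On the other hand,
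\[
\|uv^\top+vu^\top\|^2=2\|u\|^2\|v\|^2+2|\bar u^\top v|^2 .
\]
Hence $\|u\|\|v\|\le P$, and the projector $vu^\top H$ has norm at most $P$. If zero is an eigenvalue, its projector is $I$ minus the others, so it is bounded too.

\medskip\noindent\textbf{Step 3: the denominators are bounded below.}
Fix $\psi=\psi_{ijl}$ and a direction $zz^\top$. For $|t|\le r/4$ we have $\sigma_{\min}(H+tzz^\top)\ge r/2$, so $|\psi(t)|\le P$. Also $\psi(t)\ne0$, because $\det G\ne0$ on the disc. Cauchy's estimate, applied to a holomorphic square root of $\psi$, gives
\[
|\psi'(0)|\le P\,|\psi(0)|^{1/2}.
\]
The matrix $H$ is a linear combination of the matrices $zz^\top$ with coefficients of size at most $P$. So the same bound holds for the derivative of $\psi$ in the direction $H$. That derivative equals $-2(\psi-1)$, since $\psi-1$ is homogeneous of degree $-2$ in $H$. We obtain $|\psi-1|\le P|\psi|^{1/2}$, which forces $|\psi|\ge1/P$.

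By \eqref{eq:Ginv}, $\|G^{-1}\|\le P$. The last sentence of the theorem now follows from Theorem~\ref{thm:main}.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:hidden}: HIDDEN PHRASAL CATEGORIES}\label{app:hidden}

\subsection{Word-level parameters and their conditioning}

Index the phrasal categories by $[m]$ and the start symbol by $0$. Let $O\in\R^{d\times k}$ be the emission matrix of the pre-terminals. Summing out the pre-terminals gives, for $A\in\{0,\dots,m\}$, words $a,b$ and phrasal categories $B,C$, the weights
\begin{align*}
Y_A(a,b)&=\Pr[A\Rightarrow ab],& U_A(a,B)&=\Pr[A\Rightarrow aB],\\
X_A(B,C)&=\Pr[A\to BC],& V_A(a,B)&=\Pr[A\Rightarrow Ba].
\end{align*}
It is likely that all these weights are at least $1/P$. They define a network of width $d+m$ with $s(\tau,w)=p(\tau,w)$. Namely, take $W_c=0$ for $c\le d$, and let $R$ (for $A=0$) and $W_{d+A}$ (for $A\ge1$) equal
\[
\begin{pmatrix}Y_A&U_A\\V_A^\top&X_A\end{pmatrix}.
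\]
Conditioning on termination multiplies the weights with $A=0$ by a common factor in $[1,P]$. This factor is absorbed by the constants $c_n$, so we ignore it.

Let $y_A^{(n)}$ be the tensor of probabilities with which $A$ generates each string of length $n$. Then $p_n=y_0^{(n)}$, $y_A^{(2)}=Y_A$, and for $n\ge3$,
\begin{equation}\label{eq:rec}
y_A^{(n)}=\sum_B\big(U_Ae_B\otimes y_B^{(n-1)}+y_B^{(n-1)}\otimes V_Ae_B\big)+\sum_{B,C}X_A(B,C)\sum_{j=2}^{n-2}y_B^{(j)}\otimes y_C^{(n-j)} .
\end{equation}
Write $U=U_0$ and $V=V_0$. Let $Q_U,Q_V$ be the orthogonal projectors onto $(\col U)^\perp,(\col V)^\perp$, and put $\bar Y_B=Q_UY_BQ_V$. For $b=1,2$, let $G_b$ and $G_b'$ be the $d\times m$ matrices with columns $Y_Be_b$ and $Y_B^\top e_b$.

\begin{lemma}\label{lem:ranks}
It is likely that each of the following matrices has $\sigma_{\min}\ge1/P$:
\[
[U,G_1,G_2],\qquad[V,G_1',G_2'],\qquad[U,V],\qquad[\operatorname{vec}\bar Y_1,\dots,\operatorname{vec}\bar Y_m].
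\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:disc}(b), it is likely that $O$ and its top left $2\times2$ block have $\sigma_{\min}\ge1/P$. Condition on such an $O$, and put $g_b=O^\top e_b$. Up to harmless scalar factors in $[1/P,1]$, we have $U=OU^\circ$, $V=OV^\circ$ and $Y_B=OY_B^\circ O^\top$. Here $U^\circ,V^\circ,Y_B^\circ$ are disjoint blocks of unnormalized rule weights.

The first matrix is $O$ times the $k\times3m$ matrix whose columns are those of $U^\circ$ and the vectors $Y^\circ_Bg_1$ and $Y^\circ_Bg_2$. Choose $\check g_1,\check g_2$ of norm at most $P$ that are dual to $g_1,g_2$. Adding $e_i\check g_b^\top$ to $Y_B^\circ$ raises one entry of this matrix by $1$ and changes no other. So Lemma~\ref{lem:disc}(b) applies. The second matrix is handled symmetrically, and the third is $O[U^\circ,V^\circ]$.

For the fourth, condition also on the rules of the start symbol. Choose orthonormal $z_1,\dots,z_m\in\col O\cap(\col U)^\perp$ and a unit vector $z'\in\col O\cap(\col V)^\perp$. The least singular value in question is at least that of the $m\times m$ matrix
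\[
\big(z_i^\top\bar Y_Bz'\big)_{i,B}=\big((O^\top z_i)^\top Y_B^\circ(O^\top z')\big)_{i,B}.
\]
On $\col O$, the map $O^\top$ shrinks lengths by at most a factor $P$. Dual vectors therefore again let us change one entry at a time, and Lemma~\ref{lem:disc}(b) applies.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
We first assume that $p_2,\dots,p_5$ are known exactly. Then $Y_0=p_2$. Call a linear system \emph{stable} if its matrix has norm at most $P$ and a left inverse of norm at most $P$.

\medskip\noindent\textbf{Step 1: find $\col U$ and $\col V$.}
Fixing the middle word in \eqref{eq:rec} gives
\begin{equation}\label{eq:slice}
y_A^{(3)}(\cdot,b,\cdot)=U_AG_b'^\top+G_bV_A^\top\qquad(b=1,2).
\end{equation}
For $A=0$ this is the known matrix $[U,G_b][G_b',V]^\top$. It has rank $2m$, its nonzero singular values are at least $1/P$, and its column space is $\col[U,G_b]$. Let $Q_b$ project onto the orthogonal complement of that space.

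Suppose that $x$ is within distance $\zeta$ of both $Ua_1+G_1b_1$ and $Ua_2+G_2b_2$. Lemma~\ref{lem:ranks} gives $\|b_1\|\le P\zeta$, so $x$ is within $P\zeta$ of $\col U$. Thus $Q_1+Q_2$ has kernel $\col U$, and its other eigenvalues are at least $1/P$. This determines $\col U$. The row spaces determine $\col V$ in the same way.

Changing the basis of the last $m$ coordinates of the network leaves every $s(\tau,w)$ unchanged. Use this freedom to make $U$ equal to a computed orthonormal basis of $\col U$. The change of basis and its inverse have norm at most $P$. So \eqref{eq:rec} and the bounds of Lemma~\ref{lem:ranks} remain valid, and we recover all weights in the new basis.

\medskip\noindent\textbf{Step 2: find $V$.}
Applying $(U^\top,Q_U,Q_V)$ to the three modes of $p_3$ gives $\sum_Be_B\otimes\bar Y_B$, and hence every $\bar Y_B$. Applying $(Q_U,Q_V,I)$ gives $\sum_B\bar Y_B\otimes Ve_B$. By Lemma~\ref{lem:ranks}, this is a stable system for $V$.

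\medskip\noindent\textbf{Step 3: invert the rules of the start symbol.}
For a tuple $y=(y_B)$ of tensors of order $n\le4$, put
\[
\Psi y=\sum_B\big(Ue_B\otimes y_B+y_B\otimes Ve_B\big).
\]
We claim that $\Psi$ is stable. Choose $\check U\in\R^{m\times d}$ with $\check UU=I$, $\check UV=0$ and $\|\check U\|\le P$. Identify $y$ with $\sum_Be_B\otimes y_B$. Applying $\check U$ to the first mode of $\Psi y$ gives $(I+\mathcal N)y$, where
\[
\mathcal N(z\otimes a_1\otimes\dots\otimes a_n)=\check Ua_1\otimes a_2\otimes\dots\otimes a_n\otimes Vz .
\]
After $n$ applications of $\mathcal N$, all of the last $n$ factors lie in $\col V$. Hence $\mathcal N^{n+1}=0$, and $(I+\mathcal N)^{-1}=\sum_{j=0}^n(-\mathcal N)^j$ has norm at most $P$. This proves the claim.

By \eqref{eq:rec},
\begin{align*}
p_3&=\Psi Y,\\
p_4&=\Psi y^{(3)}+\sum_{B,C}X_0(B,C)\,Y_B\otimes Y_C,\\
p_5&=\Psi y^{(4)}+\sum_{B,C}X_0(B,C)\big(Y_B\otimes y_C^{(3)}+y_B^{(3)}\otimes Y_C\big).
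\end{align*}
The first equation gives $Y_1,\dots,Y_m$. Applying $(Q_U,Q_V,Q_U,Q_V)$ to the second gives $\sum X_0(B,C)\bar Y_B\otimes\bar Y_C$, which is a stable system for $X_0$. The second and third equations then give $y_A^{(3)}$ and $y_A^{(4)}$ for all $A\in[m]$.

\medskip\noindent\textbf{Step 4: find the remaining rules.}
For $A\in[m]$, the two equations \eqref{eq:slice} form a stable system for $(U_A,V_A)$. To see this, multiply equation $b$ on the right by $(G_b'^\top)^+$. The result is $U_A+G_bH_b$, where $H_b=V_A^\top(G_b'^\top)^+$. The difference of the two results is $G_1H_1-G_2H_2$, which determines $H_1$ by Lemma~\ref{lem:ranks}. This gives $U_A$, and then $V_A$ because $\sigma_{\min}(G_1)\ge1/P$. Each of these operations has norm at most $P$.

Finally, \eqref{eq:rec} with $n=4$ gives $\sum X_A(B,C)Y_B\otimes Y_C$. This is a stable system for $X_A$, as it was for $X_0$.

\medskip\noindent\textbf{Step 5: sampling error.}
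With $P/\zeta^2$ sentences, it is likely that the empirical frequencies approximate $p_2,\dots,p_5$ within $\zeta$. Run the procedure on these estimates, using singular subspaces of the known dimensions in Step 1 and least squares for every linear system.

The procedure is a constant number of rounds of three kinds of operation: a bounded multilinear map, extraction of a singular subspace across a gap of at least $1/P$, and solution of a consistent stable system. By Wedin's theorem and the perturbation bound for full-rank least squares \citep{stewart1990}, each round multiplies an error smaller than $1/P$ by at most $P$. In particular, the computed orthonormal basis is within $P\zeta$ of an exact orthonormal basis of $\col U$, and we use the latter to define the change of basis in Step 1. The output is then within $P\zeta$ of the true weights in that basis.

Undo the change of basis, which does not alter any $s(\tau,w)$. The heads $W_c$ with $c\le d$ are exactly zero. Every other weight is within $P\zeta$ of a true weight that is at least $1/P$, so it has relative error at most $P\zeta$. Each $s(\tau,w)$ is a sum of products of $n-1$ weights, and therefore $s(\tau,w)=(1\pm P\zeta)^{n-1}p(\tau,w)$. Taking $\zeta=\eps/(PN)$ completes the proof.
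\end{proof}

\end{document}
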